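\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}

\newcommand{\Hk}{\mathcal H_k}
\newcommand{\FM}{\mathcal F_M}
\newcommand{\CO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bl}{\mathbf l}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}

\title{\bf An Elementary Proof of the Generalization Guarantee for
Entropic Optimal Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ding, Tuo and Shahrampour (2020) bounds the excess risk of
learning from $N$ samples with $M$ entropic optimal features (EOF) in dimension
$D$ by $\CO_p(N^{-1/2})+CM^{-2}\log^{4D-4}M$. Its proof rests on the metric
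entropy of mixed Sobolev spaces and on empirical process theory. We give a
short, self-contained proof that uses neither. The approximation error follows
from one Cauchy--Schwarz inequality, and the estimation error from the
variances of two sample means. The exponent $4D-4$ drops to $3D-3$ along the
way. The original statement needs two provisos, one on boundary values and one
on uniformity in $M$. We make both explicit and show by counterexamples that
neither can be dropped.
\end{abstract}

\section{Introduction}
A kernel method becomes cheap to train once the kernel is replaced by a small
number of features, and the basic statistical question is how small that number
can be. For ridge regression with random features, about $\sqrt N$ features
preserve the rate $N^{-1/2}$ \cite{RR}. For products of Sturm--Liouville
kernels, Ding, Tuo and Shahrampour \cite{DTS} introduced deterministic features
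with local supports, called entropic optimal features (EOF). By their
generalization bound \cite[Theorem~4]{DTS}, about $N^{1/4}$ of these suffice.

The proof in \cite{DTS} draws on substantial theory. For the approximation
error it uses a Green's function identity, asymptotics of difference operators,
Riemann sums and elliptic energy estimates. For the estimation error it embeds
the function space in a mixed Sobolev space and quotes the sup-norm entropy of
that space. It then builds brackets and applies a Donsker theorem, with a
maximal inequality to control the norm of the estimator. Our aim is to prove
the bound without these tools.

\subsection{Our Contributions}
The proof has three steps. First, each univariate feature is a combination of
at most three kernel sections, from which we read off orthogonality,
completeness and norms. Second, only boundedly many features of each level are
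nonzero at a point, so Cauchy--Schwarz bounds the truncation error. Third, we
expand the objective around its population minimizer \emph{within the feature
space}. The sample then enters through just one average of vectors and one
average of matrices, and their variances are bounded independently of $M$. No
lemma of \cite{DTS}, and no theorem on sparse grids or statistical learning, is
assumed.

The bound we obtain is slightly sharper than the original. It also covers the
regime in which the approximation error dominates, which the original argument
does not reach. Section~\ref{sec:bound} compares the two statements precisely,
and Section~\ref{sec:lit} credits the ideas that we use.

\section{Preliminaries on Kernel Methods}
Let $k$ be a continuous positive semidefinite kernel on $\Omega=[0,1]^D$, with
reproducing kernel Hilbert space $\Hk$ and norm $\|\cdot\|_k$. Put
$k_\bx=k(\cdot,\bx)$ and $\kappa^2=\max_\bx k(\bx,\bx)$. Every $f\in\Hk$ is
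continuous and satisfies $f(\bx)=\langle f,k_\bx\rangle_k$. Hence, for any
orthonormal family $\{e_m\}$,
\begin{equation}\label{eq:bessel}
|f(\bx)|\le\kappa\|f\|_k,\qquad \sum_m e_m(\bx)^2\le k(\bx,\bx)\le\kappa^2 .
\end{equation}
The second bound is Bessel's inequality for $k_\bx$. The family is a basis
exactly when $\sum_m e_m(\bx)^2=k(\bx,\bx)$ for all $\bx$, because the $k_\bx$
span a dense subspace.

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $M$, $N$ and the
feature considered, and $A\asymp B$ if also $B\lesssim A$. The space $L^2$
refers to Lebesgue measure on $\Omega$.

\section{Kernel Feature Selection}
We consider the kernels of \cite{DTS}.

\begin{condition}\label{cond}
The kernel is
\[
k(\bx,\bx')=\prod_{d=1}^D p(\min\{x_d,x_d'\})\,q(\max\{x_d,x_d'\}),
\]
where $p,q$ are linearly independent solutions of $(\alpha u')'+\beta u=0$ on
$[0,1]$. The operator is elliptic and coercive: $\alpha,\beta$ are bounded,
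$\inf\alpha>0$, and $\int_0^1(\alpha u'^2-\beta u^2)>0$ for every nonzero
$u\in H^1_0(0,1)$.
\end{condition}

The last sentence is all that we need from the ellipticity and Lax--Milgram
hypotheses of \cite{DTS}. The boundary conditions imposed there on $p$ and $q$
play no role. Examples are the Laplace kernel $e^{-\omega\|\bx-\bx'\|_1}$ and
the kernel $\prod_d(1+\omega\min\{x_d,x_d'\})$.

Let $D=1$ and set $w(s,t)=p(t)q(s)-p(s)q(t)$. For $l\ge1$ and odd $i$ with
$0<i<2^l$, the feature of \emph{level} $l$ with \emph{nodes}
$(a,z,b)=2^{-l}(i-1,i,i+1)$ is
\[
\phi_{l,i}(x)=
\begin{cases}
w(a,x)/w(a,z), & a\le x\le z,\\
w(x,b)/w(z,b), & z\le x\le b,\\
0, & \text{otherwise}.
\end{cases}
\]
These are the features of \cite{DTS}. They all vanish at $0$ and $1$. Thus,
contrary to \cite[Theorem~1]{DTS}, they cannot span $\Hk$ unless $k_0=k_1=0$,
that is, unless $p(0)=q(1)=0$. We therefore take an orthonormal basis of
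$\operatorname{span}\{k_0,k_1\}$ as level $0$, with nodes $0$ and $1$. This
level has at most two members, and it is empty if $p(0)=q(1)=0$.

For general $D$, a feature of level $\bl=(l_1,\dots,l_D)$ is a product
$\phi(\bx)=\prod_d\phi_d(x_d)$ with $\phi_d$ of level $l_d$. We write
$\bl(\phi)$ for its level and put $|\bl|=\sum_d l_d$. We call $\phi$ a
\emph{boundary} feature if some $l_d=0$, and an \emph{interior} feature
otherwise. By construction, level $\bl$ contains at most $2^{D+|\bl|}$
features, and at most $2^D$ of them are nonzero at any one point.

\begin{theorem}\label{th:basis}
Under Condition~\ref{cond}, the features form an orthogonal basis of $\Hk$, and
\begin{equation}\label{eq:norms}
\|\phi\|_k^2\asymp2^{|\bl(\phi)|},\qquad
\|\phi\|_{L^2}^2\lesssim2^{-|\bl(\phi)|}.
\end{equation}
If $f\in\Hk$ vanishes on $\partial\Omega$, its expansion contains only interior
features.
\end{theorem}

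The proof is in Section~\ref{app:basis} of the supplementary material.

\section{Entropic Optimal Design}
The entropy criterion of \cite{DTS} is reduced there to maximizing
$\sum_{\phi\in S}\|\phi\|_k^{-2}$ over sets $S$ of $M$ features, and the
resulting algorithm uses the sparse grids $\{|\bl|\le n\}$. To cover both
rules, we list the features either by increasing $\|\phi\|_k$ or by increasing
$|\bl(\phi)|$, breaking ties arbitrarily. Let $\FM$ be the span of the first
$M\ge2$ entries. By \eqref{eq:norms}, there is a constant $c$ such that, in
either order,
\begin{equation}\label{eq:order}
|\bl(\phi)|\le|\bl(\psi)|+c\qquad\text{whenever $\phi$ is listed before $\psi$.}
\end{equation}
This is the only property of the design that we use. The list contains all the
features. If the target $f_0$ below vanishes on $\partial\Omega$, we also allow
the list of interior features alone, which is the one in \cite{DTS}. The two
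lists coincide when $p(0)=q(1)=0$.

\section{Generalization Bound}\label{sec:bound}
Let $(\bx_i,y_i)$, $i=1,\dots,N$, be independent copies of $(\bx,y)$, with
$\bx\in\Omega$. For a loss $L(y,u)$, the risk is $R(f)=\E L(y,f(\bx))$ and the
estimator is
\[
\hat f=\operatorname*{argmin}_{f\in\FM}\hat J(f),\qquad
\hat J(f)=\frac1N\sum_{i=1}^N L(y_i,f(\bx_i))+\lambda\|f\|_k^2 .
\]
The three assumptions are those of \cite{DTS}.

\begin{assumption}\label{A1}
The risk attains its infimum over $\Hk$ at some $f_0$.
\end{assumption}
\begin{assumption}\label{A2}
The loss is twice differentiable and strongly convex in $u$.
\end{assumption}
\begin{assumption}\label{A3}
The input $\bx$ has a bounded density, and the output $y$ is bounded.
\end{assumption}

As in the original proof, these are understood uniformly over the range of $y$.
That is, with primes denoting derivatives in $u$, we have $L''\ge\mu>0$, and
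$L,L',L''$ are bounded when $u$ stays in a bounded set.

\begin{theorem}\label{th:main}
Let Condition~\ref{cond} and Assumptions~\ref{A1}--\ref{A3} hold, let
$\lambda\asymp N^{-1/2}$, and put $\eps_M=M^{-2}\log^{3D-3}M$. There is a
constant $C$, independent of $M$ and $N$, such that
\begin{equation}\label{eq:main}
R(\hat f)-\inf_{f\in\Hk}R(f)\le\CO_p(N^{-1/2})+C\eps_M
\end{equation}
as $N\to\infty$, in each of the following cases:
\begin{enumerate}
\item[(i)] $M$ is fixed;
\item[(ii)] $M=M_N$ satisfies $\eps_M=\CO(N^{-1/2})$;
\item[(iii)] $M=M_N$ is arbitrary and $L''$ is bounded.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:main}. Since
$\eps_M\lesssim M^{-2}\log^{4D-4}M$, \eqref{eq:main} implies the bound of
\cite{DTS}. By case (ii), $M\asymp N^{1/4}\log^{3(D-1)/2}N$ features give the
rate $N^{-1/2}$ for every admissible loss. Case (iii) includes least squares.
The logistic loss is also offered as an example in \cite{DTS}, although it is
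not strongly convex. We check after the proof that \eqref{eq:main} holds for it
too, with $M_N$ arbitrary.

Our statement has two provisos that are not printed in \cite{DTS}. The printed
bound is false without them, as Section~\ref{app:ex} shows.

\textbf{Boundary values:} If $f_0$ is nonzero on $\partial\Omega$ and the
boundary features are left out, the excess risk can be at least $1/(4M+4)$,
even for least squares with $D=1$.

\textbf{Uniformity in $M$:} Outside cases (i)--(iii), the excess risk can tend
to infinity. The original argument is confined to case (ii): it treats as
$\CO_p(N^{-1/2})$ a term, called $J_2$ there, whose mean is the approximation
error.

\section{Related Literature}\label{sec:lit}
We know of no proof of the EOF bound other than that of \cite{DTS}. Each of our
three steps has predecessors.

\textbf{Markov Kernels and Hierarchical Bases:} The features generalize the
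Faber--Schauder system, and our completeness argument is the classical one for
that system. The three-point identity \eqref{eq:three} expresses the fact that
the kernel matrices have tridiagonal inverses, as shown by Ding and Zhang
\cite{DZ}. It is quoted in \cite{DTS} as a formula for coefficients. Zhao, Tuo
and Tian \cite[Appendix~B]{ZTT} construct compactly supported orthonormal bases
for Gauss--Markov covariances from a three-point template. We claim no novelty
for the basis in Theorem~\ref{th:basis}, and prove that theorem so that the
argument is complete.

\textbf{Sparse Grid Approximation:} Summing errors over levels is standard
\cite{BG}. Griebel, Harbrecht and Multerer \cite[Remark~3.2 and (3.6)]{GHM}
observe that orthogonality in $\Hk$ improves the logarithmic factor. For
kernels of mixed Sobolev spaces they obtain the rate of our
Lemma~\ref{lem:approx}, starting from Sobolev estimates for kernel
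interpolation. Here local supports take the place of those estimates.

\textbf{Regularized Risk Minimization:} Sridharan, Shalev-Shwartz and Srebro
\cite{SSS} prove the rate $1/(\lambda N)$ for the regularized objective with
Lipschitz losses, using localized Rademacher complexities. Zhang \cite{Z}
obtains expected risk bounds from leave-one-out stability. Bounding the
distance between the empirical and population minimizers by a gradient is
classical \cite[Chapter~5]{SC}, as is comparing covariance operators in
Hilbert--Schmidt norm \cite{SZ}. Closest to our Lemma~\ref{lem:est} is the work
of Marteau-Ferey, Ostrovskii, Bach and Rudi \cite{MOBR}, who control the
gradient and Hessian at the regularized population minimizer by Bernstein
inequalities, for self-concordant losses. Our treatment of the logistic loss
uses the self-concordance inequality of Bach \cite{B}.

\emph{What we add is the observation that, at $\lambda\asymp N^{-1/2}$, the most
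elementary forms of these ideas already give the whole theorem, together with
the two counterexamples that delimit it.}

\section{Conclusion}
The generalization guarantee for EOF follows from a three-point identity,
Cauchy--Schwarz and two variance computations. The structure of the kernel
matters only for the approximation error. The estimation error is controlled by
$\max_\bx k(\bx,\bx)$ and the loss, which is why the entropy of $\Hk$ is never
needed.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{th:basis}}\label{app:basis}
Let $D=1$. We first check that
\begin{equation}\label{eq:w}
|w(s,t)|\asymp t-s\qquad\text{uniformly for }0\le s<t\le1,
\end{equation}
which also shows that the features are well defined. The function
$\alpha(t)\partial_tw(s,t)$ is continuous, because $\alpha p'$ and $\alpha q'$
are. On the diagonal it equals the Wronskian $\alpha(p'q-pq')$, a nonzero
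constant. Integrating from $w(s,s)=0$ gives \eqref{eq:w} for small $t-s$. By
compactness, it remains to exclude $w(s,t)=0$ with $s<t$. In that event
$u=w(s,\cdot)$ would be a nonzero solution vanishing at $s$ and $t$.
Integration by parts would give $\int_s^t(\alpha u'^2-\beta u^2)=0$, contrary
to Condition~\ref{cond}.

Next, the feature $\phi$ with nodes $a,z,b$ satisfies
\begin{equation}\label{eq:three}
w(a,z)\,w(z,b)\,\phi=w(a,b)\,k_z-w(z,b)\,k_a-w(a,z)\,k_b .
\end{equation}
Indeed, expanding shows that $w(a,b)u(z)-w(z,b)u(a)-w(a,z)u(b)=0$ for $u=p$ and
for $u=q$, while
\[
k_t(x)=p(x)q(t)-w(t,x)\mathbf 1_{t<x}=q(x)p(t)-w(x,t)\mathbf 1_{x<t}.
\]
For $x\le z$, the first form reduces the right side of \eqref{eq:three} to
$w(z,b)w(a,x)\mathbf 1_{a<x}$. For $x\ge z$, the second reduces it to
$w(a,z)w(x,b)\mathbf 1_{x<b}$. Both agree with the left side.

Thus every feature is a combination of the kernel sections at its nodes. Any
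other feature of the same or a higher level, if that level is positive,
vanishes at those nodes. This proves orthogonality. A function orthogonal to
all features vanishes at $0$ and $1$, and then at every dyadic point by
\eqref{eq:three} and induction on the level. It is continuous, so it is zero.
This proves completeness. Pairing \eqref{eq:three} with $\phi$ and using
\eqref{eq:w} gives
\[
\|\phi\|_k^2=\frac{w(a,b)}{w(a,z)w(z,b)}\asymp2^l .
\]
Also $|\phi|\lesssim1$ by \eqref{eq:w}, and its support has length $2^{1-l}$.
This proves \eqref{eq:norms}, which is trivial at level $0$.

For general $D$, products of finite combinations of kernel sections lie in
$\Hk$, and their inner products factor over the coordinates. This gives
orthogonality and \eqref{eq:norms}. Multiplying the univariate identities
$\sum_\phi\phi(x)^2/\|\phi\|_k^2=k(x,x)$ gives completeness. Finally, a
boundary feature is a combination of sections $k_\bx$ with
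$\bx\in\partial\Omega$, so it is orthogonal to every function that vanishes
there. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}
There is one lemma for each term of \eqref{eq:main}.

\begin{lemma}\label{lem:approx}
The orthogonal projection $g$ of $f_0$ onto $\FM$ in $\Hk$ satisfies
$\|f_0-g\|_{L^2}^2\lesssim\eps_M\|f_0\|_k^2$.
\end{lemma}

\begin{proof}
Let $T$ be the set of listed features after the first $M$. Let $n$ be the
smaller of $\lfloor\log_2M\rfloor$ and $\min_{\phi\in T}|\bl(\phi)|$. Then
$M\lesssim2^n(n+1)^{D-1}$. This is trivial for the first value. For the second
it follows from \eqref{eq:order}, since at most $(j+1)^{D-1}$ levels have
$|\bl|=j$ and each contains at most $2^{D+j}$ features.

By Theorem~\ref{th:basis}, $f_0-g=\sum_{\phi\in T}c_\phi\,\phi/\|\phi\|_k$ with
$\sum c_\phi^2\le\|f_0\|_k^2$. The series converges pointwise by
\eqref{eq:bessel}. At most $2^D$ features of each level are nonzero at $\bx$,
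so Cauchy--Schwarz gives
\[
|f_0(\bx)-g(\bx)|^2\le\Big(2^D\sum_{|\bl|\ge n}4^{-|\bl|}\Big)
\Big(\sum_{\phi\in T}c_\phi^2\,
\frac{4^{|\bl(\phi)|}\phi(\bx)^2}{\|\phi\|_k^2}\Big).
\]
The first factor is
$\lesssim4^{-n}(n+1)^{D-1}\lesssim M^{-2}(n+1)^{3D-3}\lesssim\eps_M$. By
\eqref{eq:norms}, the second has integral $\lesssim\sum c_\phi^2$.
\end{proof}

Put $J(f)=R(f)+\lambda\|f\|_k^2$, and let $f_\lambda$ be its minimizer over
$\FM$. Strong convexity gives $L(y,u)\ge\mu u^2/4-C_0$ for some constant $C_0$,
so
\begin{equation}\label{eq:coercive}
R(f)\ge\tfrac\mu4\,\E f(\bx)^2-C_0 .
\end{equation}
The local bound on $L'$ justifies differentiating $R$ under the expectation.

\begin{lemma}\label{lem:est}
Let $M=M_N$ be any sequence. If $\|f_\lambda\|_k=\CO(1)$ or if $L''$ is
bounded, then $J(\hat f)-J(f_\lambda)=\CO_p(N^{-1/2})$.
\end{lemma}

\begin{proof}
We have $\E L'(y,f_\lambda(\bx))^2=\CO(1)$. In the first case this follows from
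\eqref{eq:bessel}. In the second it follows from $|L'(y,u)|\lesssim1+|u|$,
\eqref{eq:coercive} and $R(f_\lambda)\le J(f_\lambda)\le R(0)$.

Identify $\FM$ with Euclidean $\mathbb R^M$ through the vector $\bz(\bx)$ of
normalized features. By \eqref{eq:bessel}, $|\bz(\bx)|\le\kappa$. Consider the
two sample means
\[
\xi=\nabla\hat J(f_\lambda)
=\frac1N\sum_{i=1}^NL'(y_i,f_\lambda(\bx_i))\,\bz(\bx_i)+2\lambda f_\lambda,
\qquad
\hat\Sigma=\frac1N\sum_{i=1}^N\bz(\bx_i)\bz(\bx_i)^\T .
\]
Here $\E\xi=\nabla J(f_\lambda)=0$, and we put $\Sigma=\E\hat\Sigma$. Variances
of independent terms add, so, with $\|\cdot\|_F$ the Frobenius norm,
\[
\E|\xi|^2\le\frac{\kappa^2}N\,\E L'(y,f_\lambda(\bx))^2,\qquad
\E\|\hat\Sigma-\Sigma\|_F^2\le\frac{\kappa^4}N .
\]
By Markov's inequality, $|\xi|$ and $\|\hat\Sigma-\Sigma\|_F$ are
$\CO_p(N^{-1/2})$.

Let $h=\hat f-f_\lambda$. The optimality of $\hat f$ and Taylor's formula give
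\begin{equation}\label{eq:lower}
0\ge\hat J(\hat f)-\hat J(f_\lambda)
\ge-|\xi||h|+\tfrac\mu2\,h^\T\hat\Sigma h+\lambda|h|^2 .
\end{equation}
Hence $|h|\le|\xi|/\lambda=\CO_p(1)$, and
\[
h^\T\Sigma h\le\tfrac2\mu|\xi||h|+\|\hat\Sigma-\Sigma\|_F|h|^2=\CO_p(N^{-1/2}).
\]
Let $\Lambda$ be the supremum of $L''(y,u)$ over all outputs $y$ and
$|u|\le\kappa(\|f_\lambda\|_k+|h|)$. Under either hypothesis,
$\Lambda=\CO_p(1)$. Since $\nabla J(f_\lambda)=0$, Taylor's formula now gives
\begin{equation}\label{eq:upper}
J(\hat f)-J(f_\lambda)\le\tfrac\Lambda2\,h^\T\Sigma h+\lambda|h|^2,
\end{equation}
and both terms are $\CO_p(N^{-1/2})$.
\end{proof}

We now prove the theorem. Let $g$ be as in Lemma~\ref{lem:approx}. Then
$\|g\|_k\le\|f_0\|_k$, so $f_0$ and $g$ are both bounded by $\kappa\|f_0\|_k$.
The derivative of $R$ at $f_0$ in the direction $g-f_0$ is zero by
Assumption~\ref{A1}. Taylor's formula and the bounded density therefore give
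$R(g)-R(f_0)\lesssim\|g-f_0\|_{L^2}^2$. By Lemma~\ref{lem:approx},
\begin{equation}\label{eq:bias}
J(f_\lambda)\le J(g)\le R(f_0)+C\eps_M+\lambda\|f_0\|_k^2 .
\end{equation}
As $R(\hat f)\le J(\hat f)$, it follows that
\[
R(\hat f)-R(f_0)\le\big[J(\hat f)-J(f_\lambda)\big]+\lambda\|f_0\|_k^2+C\eps_M .
\]
This is \eqref{eq:main} whenever Lemma~\ref{lem:est} applies, and it applies in
all three cases.
\begin{enumerate}
\item[(i)] Modulo functions that vanish almost surely, $R$ is continuous and
coercive on the finite-dimensional space $\FM$, by \eqref{eq:coercive}. So it
has a minimizer $g^*\in\FM$, which does not depend on $N$. Then
$J(f_\lambda)\le J(g^*)$ forces $\|f_\lambda\|_k\le\|g^*\|_k$.
\item[(ii)] Since $R(f_\lambda)\ge R(f_0)$, \eqref{eq:bias} gives
$\|f_\lambda\|_k^2\le\|f_0\|_k^2+C\eps_M/\lambda=\CO(1)$.
\item[(iii)] $L''$ is bounded by hypothesis. \qed
\end{enumerate}

\paragraph{The logistic loss.} Let $L(y,u)=\log(1+e^{-yu})$, keep
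Assumptions~\ref{A1} and~\ref{A3}, and let $M_N$ be arbitrary. Only
Lemma~\ref{lem:est} needs checking. Here $L'$ is bounded, so
$|\xi|=\CO_p(N^{-1/2})$. Convexity gives \eqref{eq:lower} with $\mu=0$, so
$r=\kappa|h|\sup|y|$ is $\CO_p(1)$. Because $|L'''|\le|y|L''$, the value
$L''(y,u)$ is within a factor $e^{r}$ of $L''(y,f_\lambda(\bx))$ for all $u$
between $f_\lambda(\bx)$ and $\hat f(\bx)$. Multiply the $i$th term of
$\hat\Sigma$ by the bounded weight $L''(y_i,f_\lambda(\bx_i))$, and again put
$\Sigma=\E\hat\Sigma$. Then \eqref{eq:lower} and \eqref{eq:upper} hold with
$\mu=e^{-r}$ and $\Lambda=e^{r}$, and the conclusion follows as before.

\section{Necessity of the Two Provisos}\label{app:ex}
The examples below are not used in the proof. Both have $D=1$, where
\eqref{eq:main} is exactly the bound of \cite{DTS}. In both, $w(s,t)=t-s$. So
for $M=2^n-1$ the first $M$ interior features span the continuous piecewise
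linear functions of mesh $2^{-n}$ that vanish at $0$ and $1$.

\paragraph{Boundary values.} Take $k(x,x')=1+\min\{x,x'\}$, the squared loss,
$x$ uniform and $y=1$. All assumptions hold, with $f_0=k_0\equiv1$ and
$R(f_0)=0$. Every $f$ in the span just described is linear on $[0,2^{-n}]$ with
$f(0)=0$, so
\[
R(f)\ge2^{-n}\min_s\int_0^1(1-st)^2\,dt=\frac1{4(M+1)} .
\]
With interior features alone, the bound therefore fails for large fixed $M$,
and also for $M\asymp N^{1/4}$.

\paragraph{Uniformity in $M$.} Take $k(x,x')=\min\{x,x'\}(1-\max\{x,x'\})$, for
which $\Hk=H_0^1(0,1)$, $\|f\|_k^2=\int f'^2$, and there are no boundary
features. Take $L(y,u)=\cosh(u-y)-1$. For $j\ge1$ put
\[
\delta_j=2^{-100^j},\qquad A_j=[\delta_j,\delta_j+\delta_j^5],\qquad
E_j=[\tfrac32\delta_j,2\delta_j].
\]
Let $t_j$ be the tent function on $[\delta_j,\delta_j+2\delta_j^5]$ with slopes
$\pm\delta_j^{-2}$. Then $f_0=\sum_jt_j$ has
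$\|f_0\|_k^2=2\sum_j\delta_j<\infty$. Let the density of $x$ be $1$ on each
$A_j$, $\delta_j^{40}$ on each $E_j$, the normalizing constant on
$[\frac12,1]$, and zero elsewhere. Let $y=f_0(x)$.
Assumptions~\ref{A1}--\ref{A3} hold, with $R(f_0)=0$.

Write $\delta=\delta_j$, and let $j\to\infty$ with $N=\delta^{-40}$,
$\lambda=\delta^{20}$ and $M=\delta^{-1}-1$. The set $[0,\delta)\cup E_j$ has
probability $\CO(\delta^{41})$, while $N\delta^5\to\infty$. So, with
probability tending to one, no input falls in that set, and each outer third of
$A_j$ receives at least $N\delta^5/4$ inputs. We work on this event.

Let $v$ be $\sum_{m<j}t_m$ plus the tent on $[\delta,3\delta]$ with slopes
$\pm\delta^{-2}$. Then $v\in\FM$ and $\|v\|_k^2\lesssim\delta^{-3}$. Moreover
$v=f_0$ on $A_j\cup[\delta_{j-1},1]$, so $v$ fits the sample exactly. Hence
\[
\frac1{2N}\sum_{i=1}^N|\hat f(x_i)-v(x_i)|^2\le\hat J(\hat f)\le\hat J(v)
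=\lambda\|v\|_k^2\lesssim\delta^{17}.
\]
Each outer third of $A_j$ thus contains a point where
$|\hat f-v|\lesssim\delta^6$. These two points are at least $\delta^5/3$ apart,
and $\hat f-v$ is affine on $[\delta,2\delta]$. Therefore
$|\hat f-v|\lesssim\delta^2$ on that interval. On $E_j$ we have
$v\ge1/(2\delta)$ and $f_0=0$, so for large $j$
\[
R(\hat f)\ge\tfrac12\delta^{41}\Big(\cosh\frac1{3\delta}-1\Big)
\longrightarrow\infty .
\]
The excess risk tends to infinity in probability along this sequence, although
$\lambda=N^{-1/2}$ and both $M$ and $N$ tend to infinity.

\end{document}
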